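# Short Proofs for Teaching with Trusted Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Tomkins [JT92] showed that every class which is exactly identifiable with membership and equivalence queries can be taught with logarithmically many *trusted* bits if the teacher is computationally unbounded. They also showed that this fails for polynomial-time teachers if $NP \not\subset P/\text{poly}$. We simplify both proofs. For the first result we reduce their argument to the fact that a longest lesson cannot be continued. For the second we give a pigeonhole argument which needs only $P \neq NP$, the weakest possible assumption. We also show that, unless $NP = RP$, polynomial-time oracles do not guarantee a polynomial-time teacher, which answers their main open question.

## 1 INTRODUCTION

Formal models of teaching ask how much a learner gains when its examples are chosen by someone who knows the target. Goldman and Kearns [GK95] required the examples to rule out every other concept in the class. This is a severe demand: the empty concept, in a class which also contains all singletons, can be taught only by listing the whole instance space.

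Jackson and Tomkins [JT92] relaxed it by letting the teacher send a few bits which the learner believes without proof. An adversary may replace the examples by any other correctly labeled ones, and the learner must never be led to a wrong answer. Their main theorem [JT92, Theorem 7] says that an unbounded teacher can teach, in this sense, any class which is exactly identifiable in Angluin's query model [Ang88]. Its companion [JT92, Theorem 2] says that if $NP \not\subset P/\text{poly}$ then no polynomial-time teacher exists for DNF, or even for the exactly identifiable class 3-DNF.

The closest later result is due to Goldman and Mathias [GM96], who obtain a teacher by recording a single canonical run of the query algorithm. Their adversary may add examples but may not remove any, so their argument does not give the theorem above. Recursive teaching [ZLHZ11, DFSZ14] also divides a class into layers which are easy to teach, but it does not address the learner's running time. For the two theorems themselves we know of no proofs other than the original ones.

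The original proof of the main theorem maximizes the number of equivalence queries over all behaviors of the oracles. The teacher sends this number with an interleaved transcript of counterexamples and membership answers. The idea of using an extremal run is due to Jackson and Tomkins, and we keep it. Our simplification is to feed the query algorithm one example at *every* step. The trusted information is then just the number of examples, one observation handles honest and adversarial teachers together, and the learner's time bound is immediate. This streamlines their argument and is not an independent method.

For the companion theorem we use a different argument. The original proof classifies the formulas which are hard for the teacher and stores the classification as nonuniform advice. We instead run the teacher on more formulas than there are trusted strings. This is shorter, and it weakens the assumption to $P \neq NP$.

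Finally, one might hope to simplify the main theorem further by recording a single run, as Goldman and Mathias do. We show that, unless $NP = RP$, no efficient procedure of this kind exists, even when all queries can be answered in polynomial time.

## 2 PRELIMINARIES

We follow the notation of [JT92]. A *concept* $c$ is a Boolean function on an instance space determined by a complexity parameter $n$, which all algorithms know. A *representation class* $R$ is a set of strings, each $r \in R$ naming a concept $\mu(r)$. We write $|c|$ for the length of a shortest name of $c$. An *example of $c$* is a pair $\langle x, c(x)\rangle$. A *teaching sequence* $s$ is a list of labeled instances, and $|s|$ is the total length of these instances. It is *consistent* with $c$ if all of its members are examples of $c$.

A *membership query* $x$ is answered with $c(x)$. An *equivalence query* $h \in R$ is answered with "yes" if $\mu(h) = c$, and otherwise with a *counterexample*, an instance on which $\mu(h)$ and $c$ differ. The class $R$ is *exactly identifiable* if some deterministic algorithm using these queries finds a representation of any target $c$ in time polynomial in $n$ and $|c|$, whichever counterexamples it receives. It has a *polynomial-time minimally adequate teacher* if both kinds of query can be answered in polynomial time from a representation of the target.

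We make explicit the conventions on which the proof in [JT92] relies. Representations can be evaluated in polynomial time. Instances are efficiently recognizable nonempty strings of length polynomial in $n$, and $n$ is at most polynomial in $|r|$. Teaching sequences are ordered and may contain repetitions. Unbounded instance lengths and unordered samples are treated in Section 5.

## 3 THE TEACHING MODEL

### 3.1 TRUSTED INFORMATION

**Definition 1 ([JT92])** *A class $R$ is* teachable with trusted information *if there are algorithms $T$ and $L$ and a function $f : R \to \{0,1\}^*$ such that the following hold for each $r \in R$, with $c = \mu(r)$:*

1. *The trusted string $f(r)$ has $O(\log |r|)$ bits.*
2. *On input $r$, the teacher $T$ produces $f(r)$ and a sequence $s_r$ which is consistent with $c$ and has length polynomial in $|r|$.*
3. *On input $f(r)$ and $s_r$, the learner $L$ outputs a representation of $c$.*
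4. *On input $f(r)$ and any sequence $s$ consistent with $c$, the learner halts in time polynomial in $n$ and $|s|$, and outputs either a representation of $c$ or nothing.*

*If $T$ also runs in polynomial time, then $R$ is* polynomial-time teachable with trusted information.

Our negative results use only the following consequence of the definition, the analog for trusted bits of [JT92, Fact 1].

**Fact 1** *If $r$ and $r'$ represent different concepts with the same parameter $n$, and $f(r) = f(r')$, then $s_r$ contains an instance on which the two concepts differ.*

**Proof:** Otherwise $s_r$ is consistent with $\mu(r')$. On input $f(r') = f(r)$ and $s_r$ the learner outputs a representation of $\mu(r)$, which violates condition 4 for $r'$. □

### 3.2 A LIMIT ON POLYNOMIAL-TIME TEACHERS

**Theorem 2** *If $P \neq NP$ then neither DNF nor 3-DNF is polynomial-time teachable with trusted information.*

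**Proof:** We use a polynomial-time teacher $T$ for either class to decide whether a 3-DNF $\varphi$ of length $m$ has a falsifying assignment, an $NP$-complete problem. Take new variables $y_1, \ldots, y_m$, and for $A \subseteq \{1, \ldots, m\}$ let
$$r_A = \varphi \vee \bigvee_{i \in A} y_i .$$
These $2^m$ formulas have at most $K(m)$ different trusted strings, for a fixed polynomial $K$. We may assume that $m$ is large enough that $2^m > K(m)$. Run $T$ on $K(m)+1$ of the formulas. Two of these, say $r_A$ and $r_B$, share a trusted string.

If $\varphi$ is falsifiable then $r_A$ and $r_B$ are inequivalent, so by Fact 1 the teacher outputs an instance on which they differ. That instance falsifies $\varphi$. Thus $\varphi$ is falsifiable exactly when one of the polynomially many instances output by $T$ falsifies it. □

Since $NP \not\subset P/\text{poly}$ implies $P \neq NP$, this contains [JT92, Theorem 2].

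## 4 FROM EXACT IDENTIFICATION TO TEACHING

### 4.1 AN UNBOUNDED TEACHER

We now prove the main theorem.

**Theorem 3** *Every exactly identifiable class is teachable with trusted information by a computationally unbounded teacher. The trusted information can be taken to be the number of examples sent.*

**Proof:** Let $I$ be an identification algorithm. By having it submit its result as a last query, we may assume that it halts only after hearing "yes." Say that $\langle x, y\rangle$ *fits* a step of $I$ if that step is the membership query $x$, or an equivalence query $h$ with $\mu(h)(x) \neq y$, or not a query at all. A *lesson* is a list of examples which drives $I$ from its start, one example per step, each example fitting its step and supplying the answer if one is needed.

The teacher sends a longest lesson consistent with the target $c$, and the trusted information is its number of examples $b$. A lesson consistent with $c$ describes the beginning of a legal run of $I$, so $b$ exists and is polynomial in $|r|$. This gives conditions 1 and 2.

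The learner checks that it has received exactly $b$ examples and that they form a lesson. If so, it outputs the hypothesis which $I$ proposes at its next step. It simulates one step per example received, plus one, so its time is polynomial in $n$ and the length of its input.

Now take any lesson of $b$ examples consistent with $c$, whoever sent it. Since $I$ has not heard "yes," it has a next step. Since the lesson is a longest one, no example of $c$ fits that step. But the only step which no example of $c$ fits is an equivalence query with a correct hypothesis. This gives conditions 3 and 4. □

The teacher can find its lesson by exhaustive search. In fact the search is an $NP$ problem, which shows that the assumption in Theorem 2 cannot be weakened for 3-DNF.

**Corollary 4** *The following are equivalent: (a) $P = NP$; (b) every exactly identifiable class is polynomial-time teachable with trusted information; (c) 3-DNF is polynomial-time teachable with trusted information.*

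**Proof:** Deciding whether a given string begins the encoding of a lesson of $t$ examples consistent with $\mu(r)$, with $t$ in unary, is in $NP$. Under (a), the teacher of Theorem 3 can therefore find the largest $t$ and construct a lesson bit by bit in polynomial time. This gives (b).

For (b) $\Rightarrow$ (c), recall the standard identification algorithm for 3-DNF [Ang88]. Start with the disjunction of all $O(n^3)$ terms of at most three literals, and delete the terms satisfied by each counterexample. The hypothesis always contains the terms of the target, so every counterexample is negative and deletes at least one term.

Finally, (c) $\Rightarrow$ (a) is Theorem 2. □

### 4.2 POLYNOMIAL-TIME ORACLES

For 3-DNF even answering an equivalence query is hard. Jackson and Tomkins asked whether this is the only obstacle, that is, whether exact identification with a polynomial-time minimally adequate teacher yields a polynomial-time teacher. A proof of Theorem 3 which merely recorded one run and computed the trusted bits efficiently from it would give a positive answer. We show that the answer is negative unless $NP = RP$. Nothing above depends on this section.

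Let $\varphi$ be a Boolean formula encoded in $n$ bits, with its variables among $w_1, \ldots, w_n$. A *witness* is a nonzero $w \in \{0,1\}^n$ satisfying $\varphi$. Let $\mathcal{M}$ be the set of $n \times n$ matrices with entries in $\{0, \ldots, 2^n - 1\}$, each written in $n^3$ bits. For $U, V \in \mathcal{M}$, say that $V$ is *below* $U$ if $V = U$, or if $U - V = t\,ww^{\top}$ for some integer $t > 0$ and witness $w$. The *support* of a vector is the 0/1 vector marking its nonzero entries.

**Lemma 5** *If $V \neq V'$ are both below $U$, then the support of some row of $V' - V$ is a witness.*

**Proof:** Write $V' - V = t\,ww^{\top} - t'\,w'w'^{\top}$ with witnesses $w, w'$ and $t, t' \geq 0$, taking $w = w'$ if $t$ or $t'$ is zero. If $w = w'$, every nonzero row has support $w$. Otherwise choose $i$ with $w_i \neq w'_i$. Row $i$ is then $t\,w^{\top}$ or $-t'\,w'^{\top}$. □

Our instances are the pairs $(\varphi, V)$ with $V \in \mathcal{M}$ and the triples $(\varphi, w, i)$ with $w \in \{0,1\}^n$ and $1 \leq i \leq n^3$. The representation $[\varphi, U]$ is positive on

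- each pair $(\varphi, V)$ with $V$ below $U$, and
- each triple $(\varphi, w, i)$ such that $w$ is a witness and bit $i$ of $U$ is 1.

It is negative everywhere else, including on all instances which carry a different formula. Let $R^*$ consist of these representations and, for each $n$, a representation of length $n$ for the empty concept.

**Theorem 6** *The class $R^*$ is exactly identifiable with a polynomial-time minimally adequate teacher. If $NP \neq RP$, it is not polynomial-time teachable with trusted information.*

**Proof:** Membership is easy to decide, since the only candidate for $w$ in $U - V = t\,ww^{\top}$ is the support of the diagonal. For equivalence, note that $[\varphi, U]$ is positive on $(\varphi, U)$, which separates it from the empty concept. Two distinct representations $[\varphi, U]$ and $[\varphi', U']$ differ on $(\varphi, U)$ or on $(\varphi', U')$, for otherwise $\varphi = \varphi'$ and $U \leq U' \leq U$ entrywise. So both oracles run in polynomial time.

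To identify a target, first propose the empty concept. If the target is $[\varphi, U]$, the counterexample is positive and reveals $\varphi$. If it is a triple, it also contains a witness. If it is a pair $(\varphi, V)$, propose $[\varphi, V]$. Unless this is correct, we get a second counterexample, which is positive for either the target or the hypothesis. A triple again contains a witness. A pair $(\varphi, V')$ has $V' \neq V$, with $V$ and $V'$ both below $U$ or both below $V$, so Lemma 5 yields a witness. Given a witness, $n^3$ membership queries read off $U$.

Now suppose that $T$ is a polynomial-time teacher for $R^*$. To decide whether $\varphi$ is satisfiable, first try the zero assignment. Then choose $U \in \mathcal{M}$ uniformly and run $T$ on $[\varphi, U]$. Try as assignments the vector in each triple output by $T$, and the support of each row of $U - V$ for each pair $(\varphi, V)$ output by $T$. Call $U$ *silent* if none of these is a witness. It suffices to show that if $\varphi$ has a witness $w$, then at most half of the matrices are silent.

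Let $U$ be silent, and let $U' = U + t\,ww^{\top} \in \mathcal{M}$ with $t > 0$. An instance on which $[\varphi, U]$ and $[\varphi, U']$ differ is either a triple containing a witness or a pair $(\varphi, V)$ with $V \neq U$ below $U$ or $U'$. Since $U$ is itself below both $U$ and $U'$, in the second case Lemma 5 shows that a row of $U - V$ reveals a witness. Hence the teaching sequence for $[\varphi, U]$ contains no such instance. By Fact 1, $[\varphi, U]$ and $[\varphi, U']$ have different trusted strings.

Partition $\mathcal{M}$ into the lines $\{U + t\,ww^{\top} : t \in \mathbb{Z}\} \cap \mathcal{M}$. We have shown that the silent matrices on a line have distinct trusted strings, so each line has at most $K(n)$ of them, for a fixed polynomial $K$. The lowest matrix on each line has a zero entry, so there are at most $n^2 2^{-n} |\mathcal{M}|$ lines. The fraction of silent matrices is therefore at most $n^2 K(n) 2^{-n}$, which is below $1/2$ for large $n$. Thus satisfiability is in $RP$. □

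## 5 DISCUSSION

Spending an example on a step which asks no query may look wasteful, but it is what makes the time bound in Theorem 3 immediate. The learner's time must be polynomial in the length of what it receives, and a transcript of queries can be much shorter than the computation it records. A proof based on transcripts needs a separate clock and padding to meet this requirement. Here the lesson serves as transcript, clock and padding at once.

When instances have unbounded length, one usually lets the running time of $I$ depend on the longest counterexample as well. Some restriction is then necessary if teaching sequences are to have polynomial length. Let the binary numeral $k \geq 1$ represent the concept $\{1^k\}$, and add the empty concept. One equivalence query identifies the target. However, for large $m$ two $m$-digit numerals share a trusted string, so by Fact 1 their teaching sequences have length at least $2^{m-1}$.

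Our proof needs only that short counterexamples be available. Suppose there is a bound $\ell$, polynomial in $|r|$, with the following property: as long as $I$ has received only counterexamples of length at most $\ell$, each of its wrong hypotheses has one that short. Append $\ell$ to the trusted bits, and let longer instances fit only membership queries. The proof of Theorem 3 then applies unchanged. This covers Angluin's algorithm for regular sets [Ang87] with $\ell = 2n$, where $n$ is the number of states of the minimal target DFA. Its hypotheses have at most $n$ states, and two inequivalent DFA's of that size differ on a string of length less than $2n$.

The order of the examples is also inessential. Over $\{0,1\}^n$, write the lesson as a string of $b(n+1)$ bits, prefix a 1, and call the result $u$. Divide the instances, in lexicographic order, into blocks of size $b+1$. The teacher sends the *set* consisting of the examples in the lesson and all examples from each block $i$ with $u_i = 1$. The lesson alone cannot fill a block, so the full blocks spell out $u$. The learner checks that the set has more than $b$ members, decodes $u$, checks that the decoded examples belong to the set, and continues as before.

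If there are too few blocks for this, the truth table of $c$ has polynomial size. The teacher then sends all of it, and the learner checks that it is complete and runs $I$ against it. This last case needs $|c|$ to be polynomial in the size of the truth table, without which no learner receiving a set would have time to write its answer.

## 6 CONCLUSIONS AND FURTHER RESEARCH

The relationship between exact identification and teaching with trusted information rests on two elementary facts. A longest lesson must end at a correct hypothesis, and among sufficiently many concepts two must share their trusted bits. Table 1 summarizes the consequences.

Table 1: Does Exact Identification Imply Teaching With Trusted Information?

| Teacher | Oracles | [JT92] | This paper |
|---|---|---|---|
| Unbounded | Unbounded | yes | yes, trusting only the number of examples |
| Poly-time | Unbounded | no, if $NP \not\subset P/\text{poly}$ | yes if and only if $P = NP$ |
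| Poly-time | Poly-time | open | no, if $NP \neq RP$; yes, if $P = NP$ |

We do not know whether the assumption in Theorem 6 can be weakened to $P \neq NP$. The class $R^*$ was built for the purpose, and it would be interesting to find a natural class with the same behavior.
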